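\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\diag}{diag}

\title{Gradient Descent on Non-Separable Logistic Regression:\\ The Sharp Step Size Threshold for Global Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the constant step size at which gradient descent (GD) can first lose global convergence on non-separable logistic regression. Let $L$ be the global smoothness constant, $\lambda$ the top eigenvalue of the Hessian at the solution, and $\kappa=L/\lambda$. Meng, Orvieto, Cao and De Sa showed that in two or more dimensions no step size of the form $\gamma/\lambda$ is safe, and left open the problem of finding a sufficient condition above $2/L$. We prove that, as $\kappa\to\infty$, the worst-case threshold is
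\[
\frac1L\Big(\tfrac12\ln\kappa+\ln\ln\kappa+1+\tfrac14\ln\tfrac{512}{27}+o(1)\Big).
\]
Below it, GD converges on every dataset from every initialization. For every step size between it and $2/\lambda$, there is a dataset on which GD started at zero converges to a stable cycle. The leading term is already attained in three dimensions, and within a factor of two in the plane. We also construct stable cycles of every period, for every $\gamma\in(0,2)$, using four distinct unit vectors in the plane.
\end{abstract}

\section{Introduction}

Logistic regression fits a linear classifier to features $x_i\in\R^d$ and labels $y_i\in\{-1,1\}$ by minimizing
\begin{equation}\label{eq:loss}
\loss(w)=\frac1n\sum_{i=1}^n\ell(-y_ix_i^\top w),\qquad \ell(z)=\ln(1+e^z).
\end{equation}
We consider gradient descent (GD) with a constant step size,
\[
w_{t+1}=w_t-\eta\nabla\loss(w_t),
\]
on non-separable data, where the minimizer $w^*$ is finite. Two curvatures govern this iteration:
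\[
L=\sup_w\|\nabla^2\loss(w)\|,\qquad \lambda=\|\nabla^2\loss(w^*)\|.
\]
GD converges globally when $\eta<2/L$ \citep{nesterov} and locally when $\eta<2/\lambda$. The ratio $\kappa=L/\lambda\ge1$ can be arbitrarily large. (It compares two top eigenvalues, and is not the usual condition number.)

\citet{meng24} proved that $\lambda$ alone cannot certify global convergence once $d\ge2$. However small $\gamma>0$ is, some dataset has a stable cycle at $\eta=\gamma/\lambda$. Their theorem gives no bound on $L$, so it does not say where between $2/L$ and $2/\lambda$ the cycles begin. They list the absence of a sufficient condition above $2/L$ as a limitation, and \citet{wu25} also ask for positive results on non-separable data. This leads to our question: \emph{given $L$ and $\lambda$, which step sizes guarantee global convergence?}

We answer it up to a vanishing additive error in $\eta L$. Define
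\begin{equation}\label{eq:tau}
\tau(\kappa)=\tfrac12\ln\kappa+\ln\ln\kappa+1+\tfrac14\ln\tfrac{512}{27}.
\end{equation}
Our main result has two matching halves. If $\eta L\le\tau(\kappa)-o(1)$, GD converges globally in every dimension (Theorem~\ref{thm:conv}). If $\eta L\ge\tau(\kappa)+o(1)$, it can converge to a stable cycle, even from $w_0=0$ (Theorem~\ref{thm:cycle}). In particular, the smallest $\kappa$ at which the step size $\gamma/\lambda$ can fail is asymptotic to $\ln(1/\gamma)/(2\gamma)$ as $\gamma\to0$. We also give a closed-form sufficient condition, valid for all $\kappa$, that exceeds $2/L$ whenever $\lambda<L$ (Theorem~\ref{thm:explicit}).

\begin{table}[h]
\centering
\caption{Values of $\eta L$ at which each behaviour is proved, as $\kappa\to\infty$.}
\medskip
\begin{tabular}{lll}
\toprule
 & Global convergence up to & Stable cycles appear by\\
\midrule
$d=2$ & $\tau(\kappa)-o(1)$ & $(1+o(1))\ln\kappa$\\
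fixed $d\ge3$ & $\tau(\kappa)-o(1)$ & $(\frac12+o(1))\ln\kappa$\\
$d$ unrestricted & $\tau(\kappa)-o(1)$ & $\tau(\kappa)+o(1)$\\
\bottomrule
\end{tabular}
\end{table}

Finally, we show that every period $k\ge2$ occurs in the plane for every $\gamma\in(0,2)$, even with unit-norm features (Theorem~\ref{thm:circle}). This settles a question raised in Remark~1 of \citet{meng24}.

\section{Background}

On separable data, GD converges in direction to the maximum-margin separator \citep{soudry}. Large steps are tolerated there \citep{wu23} and can speed up the decrease of the loss \citep{wu24,crawshaw}. Adding an $\ell_2$ penalty makes the minimizer finite. For that problem, \citet{wu25} prove convergence with large steps under a margin assumption.

For non-separable data, the closest work is \citet{meng24}. Their Theorem~1, which we use once, states that for $d=1$ and $\eta\le1/\lambda$, GD converges to $w^*$ from every initialization. Their Theorems~2 and~3 give stable cycles at $\eta=\gamma/\lambda$ for $\gamma\in(1,2]$ when $d=1$, and for $\gamma\in(0,1]$ when $d=2$. They build a cycle out of ReLU ``kicks'' and then pass to a smooth loss by perturbation. Our low-dimensional examples follow this strategy.

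\citet{meng25} study unit-norm data. They prove global convergence for all $\gamma<2$ in one dimension, and for the population loss with features uniform on the sphere. They also obtain cycles for every $\gamma<2$ in a sufficiently large dimension, and a planar $2$-cycle at $\gamma\approx1.88$. For Gaussian designs, \citet{chen} prove local convergence with large steps. None of these results gives global convergence above $2/L$ for general non-separable datasets with $d\ge2$.

\citet{meng25} also observe that GD on \eqref{eq:loss} is a Lur'e system. Our convergence proofs start from two standard tools for such systems: sector bounds, and Lyapunov functions that combine a quadratic with the objective \citep[see][]{jury,lessard}. What we add is the optimal scalar inequality for the sigmoid in this framework, a way of aggregating it using only $L$ and $\lambda$, and matching cycles.

\section{Technical setup}\label{sec:setup}

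We absorb the labels into the features, so that $y_i=1$. All datasets are \emph{non-separable}, meaning that the features span $\R^d$ and $\loss$ attains its minimum. We write $\sigma=\ell'$ for the sigmoid and $\logit$ for its inverse. The Hessian is largest at the origin, so $L=\|\frac1{4n}\sum_ix_ix_i^\top\|$.

A \emph{$k$-cycle} of a map $T$ is an orbit of minimal period $k$. It is \emph{stable} if the Jacobian of $T^k$ at one of its points has spectral radius less than one. Stable cycles survive small $C^1$ perturbations (Lemma~\ref{lem:persist}).

\paragraph{Scaling and weights.} Multiplying the objective by $c>0$ and dividing the step size by $c$ leaves GD unchanged. Multiplying the features by $c$ and dividing the step size by $c^2$ only rescales the iterates. Both operations preserve $\eta L$ and $\eta\lambda$, so only these two products matter.

We may also give the examples positive weights. Rational weights amount to repeating examples. Real weights can be replaced by nearby rational ones, resetting the step size to keep $\eta\lambda$ fixed. Since $w^*$ and $\lambda$ depend continuously on the weights, this changes $\eta L$ arbitrarily little. By Lemma~\ref{lem:persist}, it preserves a stable cycle and convergence to that cycle from the origin.

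\paragraph{Offset problems.} Our cycles are first built for objectives
\begin{equation}\label{eq:offset}
F(v)=\sum_i\mu_i\,\ell(-a-z_i^\top v),\qquad v\in\R^m,\quad a>0,\quad\mu_i>0,
\end{equation}
where the $z_i$ span $\R^m$ and $F$ has a minimizer $v^*$. We call these \emph{offset problems}, and write $L_F=\frac14\|\sum_i\mu_iz_iz_i^\top\|$ and $\lambda_F=\|\nabla^2F(v^*)\|$. Lemma~\ref{lem:lift} turns a stable cycle of an offset problem into one of \eqref{eq:loss} in dimension $m+1$ that attracts the origin.

\section{Global convergence beyond $2/L$}

We begin with a condition that involves no asymptotics.

\begin{thm}\label{thm:explicit}
Consider a non-separable dataset in any dimension, and let $r=\sqrt{1-\lambda/L}$. If
\[
0<\eta<\frac1L\Big(1+\frac{\artanh r}{r}\Big),
\]
with the quotient read as $1$ at $r=0$, then from every initialization $\|w_t-w^*\|$ decreases to zero at a linear rate.
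\end{thm}

The factor in parentheses exceeds $2$ whenever $\lambda<L$, and it is at least $1+\frac12\ln\kappa$. The reason for the logarithm is simple. An example with margin $a\gg1$ at $w^*$ has curvature about $e^{-a}$ there, while the steepest chord of $\sigma$ through $a$ has slope about $1/a$. The proof is in Appendix~\ref{app:explicit}. To reach the exact threshold we replace the distance to $w^*$ by a finer Lyapunov function.

\begin{thm}\label{thm:conv}
For every $\eps>0$ there is $\kappa_0$ with the following property. On every non-separable dataset with $\kappa\ge\kappa_0$, in any dimension, GD with
\[
0<\eta\le\frac{\tau(\kappa)-\eps}{L}
\]
converges to $w^*$ from every initialization.
\end{thm}

\begin{proof}[Proof sketch]
A Lyapunov identity reduces the claim to an inequality for one example at a time. Take an example with margin $a\gg1$ at $w^*$, and follow the probability $q_t$ that $w_t$ assigns to the opposite label. The worst behaviour is an isolated spike: $q_{t-1}=q$ is small, $q_t=1-y$ is close to one, and $q_{t+1}$ is negligible. Such a spike can be sustained only if the normalized step size $4\eta L$ is at least
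\[
2a+\big[3\ln(1/y)+2ay\big]+\big[\ln(1/q)+4aq\big]-o(1).
\]
The minimum, at $y=3/(2a)$ and $q=1/(4a)$, is $2a+4\ln a+4+\ln\frac{32}{27}$. A concavity argument shows that the worst datasets have effective margin $a=\ln(4\kappa)$, which gives \eqref{eq:tau}.
\end{proof}

The full proof is in Appendix~\ref{app:conv}.

\section{Cycles at the threshold}

No term of \eqref{eq:tau} can be improved, even if we ask for convergence only from the usual initialization.

\begin{thm}\label{thm:cycle}
For every $\eps>0$ there is $\kappa_0$ with the following property. Let $L,\lambda,\eta>0$ satisfy $\kappa=L/\lambda\ge\kappa_0$ and
\[
\frac{\tau(\kappa)+\eps}{L}\le\eta<\frac2\lambda .
\]
Then there is a non-separable dataset with exactly these constants $L$ and $\lambda$, in dimension $O(\ln\kappa/\ln\ln\kappa)$, on which GD from $w_0=0$ converges to a stable cycle of period greater than one.
\end{thm}

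\begin{proof}[Proof sketch]
On the toy dataset of \citet[Section~3.1]{meng24}, GD with step size $h$ is a scalar map $G(m)=m+h\sigma(-m)-\Delta$. Far above its own stability threshold, this map has $k$-cycles that descend in steps of about $\Delta$ and jump back up after crossing zero. Let $a$ be the mean of such a cycle. We run $k$ copies, one in each phase, and constrain their average to equal $a$. (Phase-shifted copies, without the constraint, also appear in Section~6 of that paper.) The result is GD on the offset problem
\begin{equation}\label{eq:simplex}
F(v)=\sum_{j=0}^{k-1}\ell(-a-v_j),\qquad v\in\one^\perp\subset\R^k.
\end{equation}
Its minimizer is $v^*=0$, where the curvature is only $\sigma'(a)$. At each step one coordinate spikes, and the constraint pushes all the others down by $\Delta$.

We choose the two lowest points of the cycle to imitate the optimal spike in Theorem~\ref{thm:conv}. There $G$ has slopes close to $\frac12$ and $-2$, whose product is on the boundary of stability. An arbitrarily small adjustment makes the cycle stable. An extra coordinate then supplies the offset $a$, and one further example, whose effect is negligible after the first step, sends the origin to the cycle.
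\end{proof}

The full proof is in Appendix~\ref{app:cycle}. Together the two theorems give the sharp quantitative form of Theorem~3 of \citet{meng24} for the logistic loss. Let $K(\gamma)$ be the infimum of $L/\lambda$ over all non-separable datasets on which GD with $\eta=\gamma/\lambda$ fails to converge globally. Their theorem says that $K(\gamma)$ is finite.

\begin{cor}
As $\gamma\to0$,
\[
\gamma K(\gamma)=\tfrac12\ln\tfrac1\gamma+\tfrac32\ln\ln\tfrac1\gamma+1+\tfrac14\ln\tfrac{128}{27}+o(1).
\]
\end{cor}

\begin{proof}
Let $\Gamma$ be the right side without the $o(1)$. We have $\eta L=\gamma\kappa$, so GD converges if $\kappa<2/\gamma$. For small $\gamma$, the function $\gamma\kappa-\tau(\kappa)$ is increasing on $\kappa\ge2/\gamma$. At $\kappa=(\Gamma+s)/\gamma$ with $s$ fixed, we have $\ln\kappa=\ln\frac1\gamma+\ln\ln\frac1\gamma-\ln2+o(1)$, so this function equals $s+o(1)$. Apply Theorem~\ref{thm:conv} for $s<0$ and Theorem~\ref{thm:cycle} for $s>0$.
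\end{proof}

\section{Low dimensions}

The dimension in Theorem~\ref{thm:cycle} grows slowly with $\kappa$. For the leading term, three dimensions are enough.

\begin{thm}\label{thm:low}
Let $c_2=1$ and $c_d=\frac12$ for $d\ge3$. For every $d\ge2$, every $\eps>0$ and all sufficiently small $\gamma>0$, there is a non-separable dataset in $\R^d$ with
\[
\frac L\lambda\le(c_d+\eps)\frac{\ln(1/\gamma)}{\gamma}
\]
on which GD with $\eta=\gamma/\lambda$ and $w_0=0$ converges to a stable cycle of period greater than one.
\end{thm}

These datasets necessarily have $\kappa\ge2/\gamma$, so they satisfy $\eta L\le(c_d+\eps)\ln\kappa$. The planar construction can also be adapted to prescribe the period and to normalize the data.

\begin{thm}\label{thm:circle}
For every $\gamma\in(0,2)$ and every integer $k\ge2$, there is a non-separable dataset in $\R^2$, made of copies of four unit vectors, on which GD with $\eta=\gamma/\lambda$ has a stable $k$-cycle.
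\end{thm}

The four vectors are $\pm e_1$ and $(\delta,\pm\sqrt{1-\delta^2})$. This is the configuration of the $\gamma\approx1.88$ example of \citet{meng25}, which we take to the limit $\delta\to0$ with unequal weights. Their one-dimensional convergence theorem shows that $d=2$ is the smallest possible dimension here.

\begin{proof}[Proof sketch]
When the offset and the step size both equal a large number $a$, an offset problem behaves like a sum of ReLUs. On the line, two opposing ReLUs can kick the iterate back and forth over the flat region between them, with any period. In the plane, one of the two kicks can be replaced by a slow return along a quarter circle around the minimizer. The return costs almost no smoothness, which halves $L$. As before, the offset uses one more coordinate.
\end{proof}

Both theorems are proved in Appendix~\ref{app:low}.

\section{Discussion}

A flat minimizer does enlarge the range of globally convergent step sizes. In one dimension the gain over $2/L$ is linear in $L/\lambda$ \citep{meng24}. In every higher dimension it is logarithmic in the worst case, and initializing at zero does not help.

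Our results have several limitations. We treat only the logistic loss, whereas the cycles of \citet{meng24} exist for a class of ReLU-like losses. The leading constant in the plane is only located between $\frac12$ and $1$, and we do not know whether the lower-order terms of \eqref{eq:tau} are attained in a fixed dimension. Our datasets repeat examples many times, so a bound on $n$ might allow larger steps. Finally, using the guarantees requires information about the solution, although an upper bound on $\lambda$ suffices.

\begin{thebibliography}{99}
\bibitem[Chen and Mazumdar(2026)]{chen} J.~Chen and A.~Mazumdar. Finite-sample performance of gradient descent in logistic regression with Gaussian design. arXiv:2606.21683, 2026.
\bibitem[Crawshaw and Liu(2026)]{crawshaw} M.~Crawshaw and M.~Liu. Tight bounds for logistic regression with large stepsize gradient descent in low dimension. \emph{COLT}, 2026.
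\bibitem[Jury and Lee(1964)]{jury} E.~I. Jury and B.~W. Lee. On the stability of a certain class of nonlinear sampled-data systems. \emph{IEEE Transactions on Automatic Control}, 1964.
\bibitem[Kearns and Saul(1998)]{kearns} M.~Kearns and L.~Saul. Large deviation methods for approximate probabilistic inference. \emph{UAI}, 1998.
\bibitem[Lessard et~al.(2016)]{lessard} L.~Lessard, B.~Recht, and A.~Packard. Analysis and design of optimization algorithms via integral quadratic constraints. \emph{SIAM Journal on Optimization}, 2016.
\bibitem[Meng et~al.(2024)]{meng24} S.~Y. Meng, A.~Orvieto, D.~Y. Cao, and C.~De~Sa. Gradient descent on logistic regression with non-separable data and large step sizes. arXiv:2406.05033, 2024.
\bibitem[Meng et~al.(2025)]{meng25} S.~Y. Meng, B.~Goujaud, A.~Orvieto, and C.~De~Sa. Gradient descent on logistic regression: Do large step-sizes work with data on the sphere? arXiv:2507.11228, 2025. We refer to the revised version.
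\bibitem[Nesterov(2018)]{nesterov} Y.~Nesterov. \emph{Lectures on Convex Optimization}. Springer, 2018.
\bibitem[Ordentlich and Weinberger(2005)]{ow} E.~Ordentlich and M.~J. Weinberger. A distribution dependent refinement of Pinsker's inequality. \emph{IEEE Transactions on Information Theory}, 2005.
\bibitem[Soudry et~al.(2018)]{soudry} D.~Soudry, E.~Hoffer, M.~S. Nacson, S.~Gunasekar, and N.~Srebro. The implicit bias of gradient descent on separable data. \emph{JMLR}, 2018.
\bibitem[Wu et~al.(2023)]{wu23} J.~Wu, V.~Braverman, and J.~D. Lee. Implicit bias of gradient descent for logistic regression at the edge of stability. \emph{NeurIPS}, 2023.
\bibitem[Wu et~al.(2024)]{wu24} J.~Wu, P.~L. Bartlett, M.~Telgarsky, and B.~Yu. Large stepsize gradient descent for logistic loss: Non-monotonicity of the loss improves optimization efficiency. \emph{COLT}, 2024.
\bibitem[Wu et~al.(2025)]{wu25} J.~Wu, P.~Marion, and P.~L. Bartlett. Large stepsizes accelerate gradient descent for regularized logistic regression. \emph{NeurIPS}, 2025.
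\end{thebibliography}

\appendix

\section{Proofs of global convergence}

\subsection{The closed-form condition}\label{app:explicit}

For $t\in(0,1]$ let
\[
\varphi(t)=\frac{\artanh\sqrt{1-t}}{\sqrt{1-t}}=\int_0^1\frac{ds}{1-(1-t)s^2},\qquad \psi(t)=\frac1{1+\varphi(t)},
\]
and extend $\psi$ continuously by $\psi(0)=0$.

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
Let $s_i>0$ be the slope of the chord of $\sigma$ between $x_i^\top w$ and $x_i^\top w^*$, or of the tangent if these coincide. Then
\[
\nabla\loss(w)=M(w)(w-w^*),\qquad M(w)=\frac1n\sum_is_ix_ix_i^\top\succ0.
\]
Fix a unit vector $u$, and put $\pi_i=(x_i^\top u)^2/(4nL)$ and $t_i=4\sigma'(x_i^\top w^*)$. The definitions of $L$ and $\lambda$ give $\sum_i\pi_i\le1$ and $\sum_i\pi_it_i\le1/\kappa$. By Lemma~\ref{lem:chord} and Jensen's inequality, with the remaining mass placed at $t=0$,
\[
u^\top M(w)u\le2L\sum_i\pi_i\psi(t_i)\le2L\psi(1/\kappa)<2/\eta .
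\]
Hence $\|I-\eta M(w)\|<1$ for every $w$. Since $w_{t+1}-w^*=(I-\eta M(w_t))(w_t-w^*)$, the iterates stay in the closed ball of radius $\|w_0-w^*\|$ about $w^*$. On this ball the continuous function $\|I-\eta M(w)\|$ has a maximum below one.
\end{proof}

The chord bound below also follows by adding Pinsker's inequality to its refinement by \citet{kearns} and \citet{ow}. We include a direct proof.

\begin{lem}[Chords of the sigmoid]\label{lem:chord}
The function $\psi$ is nondecreasing and concave on $[0,1]$. For all $b'\ne b$,
\[
\frac{\sigma(b')-\sigma(b)}{b'-b}\le\tfrac12\psi(4\sigma'(b)).
\]
\end{lem}

\begin{proof}
Let $\omega$ be Lebesgue measure on $[0,1]$ plus a unit atom at $0$, so that $1+\varphi(t)=\int(1-(1-t)s^2)^{-1}d\omega(s)$. By Cauchy--Schwarz, for $t>0$,
\[
\psi(t)=\min\Big\{\int c(s)^2\big(1-(1-t)s^2\big)\,d\omega(s):\ \int c\,d\omega=1\Big\}.
\]
This is a minimum of nondecreasing affine functions of $t$, which proves the first claim.

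Now put $\alpha=\tanh(b'/2)$ and $\beta=\tanh(b/2)$, so that $1-\beta^2=4\sigma'(b)$. For $j\ge1$,
\[
2\,\frac{\alpha^{2j+1}-\beta^{2j+1}}{\alpha-\beta}=\alpha^{2j}+\beta^{2j}+(\alpha+\beta)^2\sum_{i=0}^{j-1}\alpha^{2i}\beta^{2(j-1-i)}\ge\beta^{2j}.
\]
The power series of $\artanh$ therefore gives
\[
\frac{b'-b}{\sigma(b')-\sigma(b)}=4\,\frac{\artanh\alpha-\artanh\beta}{\alpha-\beta}\ge4+2\sum_{j\ge1}\frac{\beta^{2j}}{2j+1}=2+2\varphi(1-\beta^2).\qedhere
\]
\end{proof}

\subsection{Convergence up to the threshold}\label{app:conv}

Let $\KL(q\|q')$ be the relative entropy between Bernoulli distributions. For $a\ge0$ define
\[
J_a(q)=(q-\sigma(-a))(\logit q+a)\ge0.
\]
Call $h>0$ \emph{admissible for $a$} if there is a finite $C=C(a,h)$ such that, for all $N$ and all $q_0,\dots,q_N\in(0,1)$,
\begin{equation}\label{eq:adm}
\frac h2\sum_{t=1}^N(q_t-q_{t-1})^2\le\sum_{t=1}^N\big[2J_a(q_t)+\KL(q_t\|q_{t-1})\big]+C.
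\end{equation}
By Pinsker's inequality $\KL(q\|q')\ge2(q-q')^2$, the value $h=4$ is admissible for every $a$. Lemma~\ref{lem:spike} below shows that, for fixed $\eps>0$ and all large $a$, so is
\begin{equation}\label{eq:h}
h(a)=2a+4\ln a+4+\ln\tfrac{32}{27}-\eps .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
Choose $\tilde x_i=\pm x_i$ so that $a_i=\tilde x_i^\top w^*\ge0$. Put $q_{i,t}=\sigma(-\tilde x_i^\top w_t)$ and $g_t=\nabla\loss(w_t)$. Since $\ell(z)-\ell(-z)=z$, replacing $x_i$ by $\tilde x_i$ changes $\loss$ by a linear function. Subtracting $\nabla\loss(w^*)=0$ therefore gives
\begin{equation}\label{eq:grad}
g_t=-\frac1n\sum_i\big(q_{i,t}-\sigma(-a_i)\big)\tilde x_i.
\end{equation}

\textbf{Step 1: a Lyapunov identity.} Define
\begin{align*}
D_t&=2g_t^\top(w_t-w^*)+\loss(w_{t-1})-\loss(w_t)-g_t^\top(w_{t-1}-w_t),\\
V_t&=\frac1\eta\|w_{t+1}-w^*\|^2+\loss(w_t)-\frac\eta2\|g_t\|^2.
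\end{align*}
The gradient is bounded and $\loss\ge0$, so $V_t$ is bounded below. Expanding $\|w_{t+1}-w^*\|^2$ and using $w_{t-1}-w_t=\eta g_{t-1}$ gives
\begin{equation}\label{eq:lyap}
D_t=\frac\eta2\|g_t-g_{t-1}\|^2+V_{t-1}-V_t.
\end{equation}
From \eqref{eq:grad} and the identity $\ell(b')-\ell(b)-\sigma(b)(b'-b)=\KL(\sigma(b)\|\sigma(b'))$, we also have
\begin{equation}\label{eq:D}
D_t=\frac1n\sum_i\big[2J_{a_i}(q_{i,t})+\KL(q_{i,t}\|q_{i,t-1})\big].
\end{equation}

\textbf{Step 2: a convergence criterion.} Let $h_i$ be admissible for $a_i$, and put $\Lambda=\|\frac1n\sum_ix_ix_i^\top/h_i\|$. By \eqref{eq:grad} and Cauchy--Schwarz,
\[
\|g_t-g_{t-1}\|^2\le\frac\Lambda n\sum_ih_i(q_{i,t}-q_{i,t-1})^2.
\]
Summing \eqref{eq:lyap} and applying \eqref{eq:adm} and \eqref{eq:D}, we obtain
\[
\sum_{t=1}^ND_t\le\eta\Lambda\sum_{t=1}^ND_t+C',
\]
with $C'$ independent of $N$. By convexity, $D_t\ge2(\loss(w_t)-\loss(w^*))\ge0$. So if $\eta\Lambda<1$, then $\loss(w_t)\to\loss(w^*)$. As $\loss$ is convex with a unique minimizer, this implies $w_t\to w^*$.

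\textbf{Step 3: bounding $\Lambda$.} Let $A=\ln(4\kappa)$ be large. Take $h_i=h(a_i)$ if $a_i\ge A/2$, and $h_i=4$ otherwise. Put $\rho=h'(A)/h(A)^2\sim1/(2A^2)$, and note that $\rho<1/h(A)$. We claim that for all $i$,
\begin{equation}\label{eq:tangent}
\frac1{h_i}\le\frac1{h(A)}-\rho+\rho(1+3e^{-A/2})e^A\sigma'(a_i).
\end{equation}
The derivative of $s\mapsto1/h(\ln(1/s))$ at $s=e^{-a}$ is $e^ah'(a)/h(a)^2$, which increases with $a$ for large $a$. This function is therefore concave on $(0,e^{-A/2}]$. For $a_i\ge A/2$, its tangent at $e^{-A}$ gives $1/h_i\le1/h(A)+\rho(e^{A-a_i}-1)$. Then \eqref{eq:tangent} follows from $e^{-a_i}=(1+e^{-a_i})^2\sigma'(a_i)$. For $a_i<A/2$, the last term of \eqref{eq:tangent} alone is at least $\rho e^{A/2}/4\ge1/4$. This proves the claim.

Multiply \eqref{eq:tangent} by $x_ix_i^\top/n$ and sum. Since $e^A\lambda=4L$,
\[
\Lambda\le4L\Big(\frac1{h(A)}+3\rho e^{-A/2}\Big)=\frac{4L}{h(A)-o(1)}=\frac{4L}{4\tau(\kappa)-\eps+o(1)}.
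\]
The errors depend only on $\kappa$ and $\eps$. Since $4\eta L\le4\tau(\kappa)-4\eps$, we get $\eta\Lambda<1$ for large $\kappa$.
\end{proof}

\begin{lem}[The cost of a spike]\label{lem:spike}
For every $\eps>0$ and all sufficiently large $a$, the number $h=h(a)$ in \eqref{eq:h} is admissible for $a$.
\end{lem}

\begin{proof}
Throughout, $a$ is large, and $o(1)$ refers to $a\to\infty$, uniformly in $N$ and in the sequence. Write $q^*=\sigma(-a)$. For $q\in(0,1)$ put $p=(q-q^*)_+$ and $\bar p=(q^*-q)_+$, and define $p_t,\bar p_t$ from $q_t$ in the same way. Let $H=(1+a^{-2})h=h+o(1)$.

\textbf{Step 1: removing the values below $q^*$.} By Young's inequality,
\[
(q_t-q_{t-1})^2\le(1+a^{-2})(p_t-p_{t-1})^2+(1+a^2)(\bar p_t^{\,2}+\bar p_{t-1}^{\,2}).
\]
Up to a bounded boundary term, the left side of \eqref{eq:adm} is therefore at most
\[
\sum_{t=1}^N\big[Hp_t^2-Hp_{t-1}p_t+h(1+a^2)\bar p_t^{\,2}\big].
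\]
Since $\sigma'\le e^{-a}$ on $(-\infty,-a]$, for $q\le q^*$ we have $2J_a(q)\ge2e^a\bar p^{\,2}\ge h(1+a^2)\bar p^{\,2}$. It thus suffices to bound $\sum_{t=1}^N[U(q_t)+E_t]$ below by a constant depending only on $a$, where
\[
U(q)=p\,(2a+2\logit q-Hp),\qquad E_t=Hp_{t-1}p_t+\KL(q_t\|q_{t-1})\ge0.
\]

\textbf{Step 2: locating the negative terms.} Call $q$ \emph{high} if $q>1-a^{-1/2}$. If $q$ is not high, then $U(q)\ge0$:
\begin{itemize}
\item For $q\le q^*$, we have $p=0$.
\item For $q^*\le q\le\frac12$, concavity of $\logit$ gives $a+\logit q\ge2ap$, and $H\le4a$.
\item For $\frac12\le q\le1-a^{-1/2}$, we have $\logit q\ge0$ and $Hp\le H(1-a^{-1/2})\le2a$.
\end{itemize}
Call an index $t$ \emph{bad} if $U(q_t)<0$. Then $q_t=1-y$ is high and $p_t=1-o(1)$. Using $p_t\le1-y$ and $H\ge2a$,
\begin{equation}\label{eq:peak}
0>U(q_t)\ge2a+2\logit q_t-Hp_t\ge2a-H+2\ln(1/y)+2ay-o(1).
\end{equation}
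In particular $U(q_t)\ge-5\ln a$ and $y\ge a^{-3}$.

\textbf{Step 3: paying for the bad indices.} The terms $U(q_1)$ and $U(q_N)$ contribute at least $-10\ln a$. To every other bad index $t$ we assign nonnegative terms as follows.
\begin{itemize}
\item If $q_{t-1}$ is high, it receives $E_t/2$. Otherwise it receives $U(q_{t-1})+E_t$.
\item If $q_{t+1}$ is high, it receives $E_{t+1}/2$. Otherwise it receives $E_{t+1}$.
\end{itemize}
Since $q_t$ is high at every bad index, no term is used more than once in total. It remains to show that $t$ receives at least $-U(q_t)$. If a neighbour is high, then $t$ receives at least $(1-o(1))H/2\ge5\ln a$. So assume that neither neighbour is high.

For the outgoing term we use the Gibbs inequality $aq+\KL(q\|1-y)\ge-\ln(y+(1-y)e^{-a})$, valid for all $q$. Since $Hp_t\ge a$, $p_{t+1}\ge q_{t+1}-e^{-a}$ and $y\ge a^{-3}$,
\begin{equation}\label{eq:out}
E_{t+1}\ge-\ln(y+e^{-a})-ae^{-a}=\ln(1/y)-o(1).
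\end{equation}

For the incoming terms, write $q=q_{t-1}$. We claim that
\begin{equation}\label{eq:in}
U(q)+E_t\ge\ln(4a)+1-o(1).
\end{equation}
The binary entropy of $y$ is $o(1)$, so $\KL(1-y\|q)\ge(1-a^{-1/2})\ln(1/q)-o(1)$. If $q\le a^{-3}$, this is at least $2\ln a$. If $q\ge a^{-1/2}$, then $Hpp_t\ge\sqrt a$. Either bound gives \eqref{eq:in}. For $a^{-3}<q<a^{-1/2}$ we have $p=(1-o(1))q$, and both $U(q)$ and $Hpp_t$ are at least $(2-o(1))aq$. Hence
\[
U(q)+E_t\ge(4-o(1))aq+\ln(1/q)-o(1),
\]
and \eqref{eq:in} follows from $cq+\ln(1/q)\ge1+\ln c$.

The same elementary inequality gives $3\ln(1/y)+2ay\ge3+3\ln(2a/3)$. Adding \eqref{eq:peak}, \eqref{eq:out} and \eqref{eq:in}, we find that $U(q_t)$ plus the terms assigned to $t$ is at least
\[
2a-H+3\ln\tfrac{2a}3+\ln(4a)+4-o(1)=\eps-o(1)>0.\qedhere
\]
\end{proof}

\section{Proofs of the cycle constructions}

\subsection{Cycle construction at the threshold}\label{app:cycle}

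We regard \eqref{eq:simplex} as an offset problem on $\one^\perp\cong\R^{k-1}$ with $z_j=\Pi e_j$, where $\Pi$ is the orthogonal projection onto $\one^\perp$. Since $\sum_jz_j=0$ and $\sum_jz_jz_j^\top=\Pi$, it has $v^*=0$, $L_F=\frac14$ and $\lambda_F=\sigma'(a)$.

\begin{proof}[Proof of Theorem~\ref{thm:cycle}]
Put $A=\ln(4\kappa)$ and
\[
h=4\tau(\kappa)+2\eps=2A+4\ln A+4+\ln\tfrac{32}{27}+2\eps+o(1).
\]
By Lemma~\ref{lem:wave}, GD with step size $h$ on \eqref{eq:simplex} has a stable $k$-cycle, where $k\sim\ln\kappa/\ln\ln\kappa$ and $2a\ge2A+\eps-o(1)$. Thus for large $\kappa$ the number $\gamma'=he^{-A}=h/(4\kappa)$ satisfies $h\lambda_F<\gamma'<1$.

Let $B>0$ solve $B/\sinh B=\gamma'$. Since $A/\sinh A=2Ae^{-A}/(1-e^{-2A})<\gamma'$, we have $B<A$. Hence $\frac B2\coth\frac B2\le\frac A2+o(1)<\frac h4$. Lemma~\ref{lem:lift} now gives a dataset in $\R^k$, with objective $\loss_1$, constants $L_1,\lambda_1$ and step size $\eta_1$, on which GD from the origin converges to a stable $k$-cycle. Moreover,
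\[
\eta_1L_1\le\tfrac h4+\tfrac\eps4<\eta L,\qquad \eta_1\lambda_1=\tfrac{h}{4\kappa}<\eta\lambda.
\]

To attain $\eta L$ and $\eta\lambda$ exactly, append two coordinates and run GD with step size $\eta_1$ on
\[
\loss_1(w)+\big[M\ell(-\rho_1u_1)+\ell(\rho_1u_1)\big]+\big[\ell(-\rho_2u_2)+\ell(\rho_2u_2)\big].
\]
Here $\eta_1(M+1)\rho_1^2/4=\eta L$ and $\eta_1\rho_2^2/2=\eta\lambda$. At the minimizer of the first bracket, $\eta_1$ times its second derivative equals $4\eta LM/(M+1)^2$. Choose the integer $M$ so that this is less than $\min\{1,\eta\lambda\}$. The Hessian is block diagonal, so $\eta_1$ times its norm is exactly $\eta L$ at the origin and $\eta\lambda$ at the minimizer.

Starting from the origin, $u_1$ converges to its minimizer by Theorem~1 of \citet{meng24}, and $u_2$ stays at its minimizer $0$. Both fixed points are stable, the second because $\eta\lambda<2$. So the full orbit converges to a stable $k$-cycle. Rescaling as in Section~\ref{sec:setup} makes the step size equal to $\eta$.
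\end{proof}

\begin{lem}[A rotating cycle]\label{lem:wave}
For every $\eps>0$ and all sufficiently large $h$, there are an integer $k\sim h/(2\ln h)$ and an offset $a$ with
\[
2a\ge h-4\ln h-4+\ln\tfrac{27}2-\eps
\]
such that GD with step size $h$ on \eqref{eq:simplex} has a stable $k$-cycle.
\end{lem}

\begin{proof}
Fix $\frac12<\nu_-<\nu_0<\nu_+<1$ so close to $\frac12$ that $\ln\nu-2\nu>-\ln2-1-\eps/2$ on $[\nu_-,\nu_+]$. The estimates below hold as $h\to\infty$, uniformly for $\nu$ in this interval.

\textbf{Step 1: a scalar cycle.} Define
\[
m_0=\ln\frac h\nu,\quad m_1=-\ln\frac h3,\quad\Delta=m_0-m_1+h\sigma(-m_0),\quad G(m)=m+h\sigma(-m)-\Delta.
\]
Then $G(m_0)=m_1$ and $h\sigma(-m_0)=\nu+o(1)$, and
\begin{equation}\label{eq:Delta}
\Delta=2\ln h-\ln3+\nu-\ln\nu+o(1),\qquad G(m_1)=m_1+h-3-\Delta+o(1).
\end{equation}
On $[m_0,\infty)$ we have $G'\ge1-\nu>0$, and $G$ maps this interval onto $[m_1,\infty)$. So we can define $b_0=m_0$ and $b_{j+1}\ge m_0$ by $G(b_{j+1})=b_j$, and each $b_j$ is continuous in $\nu$. We have $b_{j+1}-b_j=\Delta-h\sigma(-b_{j+1})\ge\Delta-1$. It follows that $\sum_{j\ge1}h\sigma(-b_j)\le\sum_{j\ge1}e^{-j(\Delta-1)}=o(1)$, and therefore
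\begin{equation}\label{eq:back}
b_j=m_0+j\Delta+o(1)\qquad\text{uniformly in }j\ge0.
\end{equation}
Let $k=\lfloor h/\Delta(\nu_0)\rfloor$. By \eqref{eq:Delta} and \eqref{eq:back},
\begin{equation}\label{eq:close}
b_{k-2}-G(m_1)=k\Delta-h+3-\nu+o(1).
\end{equation}
Now $k\Delta(\nu_0)-h=O(\ln h)$, the function $\nu-\ln\nu$ is strictly decreasing on $(0,1)$, and $k/\ln h\to\infty$. Hence \eqref{eq:close} is positive at $\nu_-$ and negative at $\nu_+$. Fix a $\nu$ at which it vanishes, and set $m_j=b_{k-j}$ for $2\le j<k$. Then $G(m_j)=m_{j+1}$ for all $j$, with indices modulo $k$.

\textbf{Step 2: the offset.} Let $a$ be the mean of the $m_j$. By \eqref{eq:back} and $m_1=m_0-\Delta+O(1)$, we have $2a=2m_0+(k-3)\Delta+o(1)$. Substituting $k\Delta=h-3+\nu+o(1)$ and \eqref{eq:Delta} gives
\[
2a=h-4\ln h-3+\ln27+\ln\nu-2\nu+o(1),
\]
which implies the stated bound.

\textbf{Step 3: the cycle of GD.} The GD map on \eqref{eq:simplex} is
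\[
T(v)_j=v_j+h\sigma(-a-v_j)-\frac hk\sum_i\sigma(-a-v_i).
\]
Summing $G(m_j)=m_{j+1}$ over $j$ gives $\frac hk\sum_j\sigma(-m_j)=\Delta$. So the point $v^\circ_j=m_j-a$ of $\one^\perp$ satisfies $T(v^\circ)_j=v^\circ_{j+1}$. Let $S$ be the cyclic shift $(Sv)_j=v_{j-1}$. Then $v^\circ$ is a fixed point of $ST$. Since $S$ commutes with $T$, we have $T^k=(ST)^k$. The period of $v^\circ$ is exactly $k$, because it has a unique smallest coordinate.

\textbf{Step 4: stability.} Put $u_j=h\sigma'(m_j)$. Then $u_0=\nu+o(1)$. Since $\sigma'(m)<e^{-|m|}$, we also have $0<u_1<3$ and $0<u_j<1$ for $j\ne1$. The Jacobian of $ST$ at $v^\circ$ sends $\xi\in\one^\perp$ to $\Pi y=y-\bar y\one$, where $y_j=(1-u_{j-1})\xi_{j-1}$ and $\bar y$ is the mean of the $y_j$. Consider the norm $\|\xi\|_*^2=\|\xi\|^2+3\xi_1^2$. Maximizing over $\bar y$ gives
\begin{align*}
\|\Pi y\|_*^2&=\|y\|^2-k\bar y^2+3(y_1-\bar y)^2\le\|y\|^2+\Big(3+\frac9{k-3}\Big)y_1^2\\
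&=\Big(4+\frac9{k-3}\Big)(1-u_0)^2\xi_0^2+(1-u_1)^2\xi_1^2+\sum_{j\ge2}(1-u_j)^2\xi_j^2.
\end{align*}
For large $h$ the coefficient of $\xi_0^2$ is less than $1$, because $\nu\ge\nu_->\frac12$. The coefficient of $\xi_1^2$ is less than $4$, and the others are less than $1$. So the Jacobian of $ST$ is a strict contraction in $\|\cdot\|_*$. Its $k$th power is the Jacobian of $T^k$ at $v^\circ$.
\end{proof}

\begin{lem}[Lifting an offset problem]\label{lem:lift}
Suppose that GD with step size $h$ on an offset problem \eqref{eq:offset} in $\R^m$ has a stable $k$-cycle, and that $h\lambda_F<\gamma<1$. Let $B>0$ solve $B/\sinh B=\gamma$. For every $\eps>0$ there is a non-separable dataset in $\R^{m+1}$ on which GD with $\eta=\gamma/\lambda$ and $w_0=0$ converges to a stable $k$-cycle, and
\[
\eta L\le\max\Big\{hL_F,\ \frac B2\coth\frac B2\Big\}+\eps.
\]
\end{lem}

\begin{proof}
Let $v^\circ$ be a point of the cycle. Put $y=v^\circ-\frac h2\sum_i\mu_iz_i$ and $\theta=\frac{2B}h\coth\frac B2$, so that
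\begin{equation}\label{eq:theta}
h\theta\big(\sigma(B)-\tfrac12\big)=B,\qquad h\theta\sigma'(B)=\gamma.
\end{equation}
For $\delta>0$ take the following weighted examples, which span $\R\times\R^m$:
\[
\begin{array}{l|ccc}
\text{example}&(\delta a/B,\ z_i)&(\pm\delta,\ 0)&\sqrt\delta\,(1,\ y)\\ \hline
\text{weight}&\mu_i&\theta\sigma(\pm B)/\delta^2&2/(h\sqrt\delta)
\end{array}
\]
In the coordinates $w=(s/\delta,v)$, GD with step size $h$ is the map $T_\delta(s,v)=(s',v')$ given by
\begin{align*}
s'&=s+h\theta(\sigma(B)-\sigma(s))+\frac{\delta^2ha}B\sum_i\mu_ip_i+2\delta\hat p,\\
v'&=v+h\sum_i\mu_ip_iz_i+2\hat p\,y,
\end{align*}
where $p_i=\sigma(-as/B-z_i^\top v)$ and $\hat p=\sigma(-s/\sqrt\delta-\sqrt\delta\,y^\top v)$.

As $\delta\to0$, the function $\hat p$ tends to zero in $C^1$ on compact subsets of $\{s>0\}$. In the same sense, $T_\delta$ tends to
\[
T_0(s,v)=\Big(s+h\theta(\sigma(B)-\sigma(s)),\ v+h\sum_i\mu_ip_iz_i\Big).
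\]
The hyperplane $s=B$ is invariant under $T_0$, which acts there as GD on $F$. On this hyperplane the Jacobian is block triangular, with first diagonal entry $1-\gamma$. So $(B,v^\circ)$ lies on a stable $k$-cycle of $T_0$, and $(B,v^*)$ is a stable fixed point.

By Lemma~\ref{lem:persist}, $T_\delta$ has a fixed point tending to $(B,v^*)$. This point minimizes the weighted objective, which is therefore non-separable. The last example contributes $O(\sqrt\delta)$ to the Hessian in $w$. Hence the Hessian tends to $\diag(\theta\sigma'(B),\nabla^2F(v^*))$ at the minimizer, and to $\frac14\diag(\theta,\sum_i\mu_iz_iz_i^\top)$ at the origin. The constants of the weighted problem thus satisfy
\[
h\lambda_\delta\to\gamma,\qquad hL_\delta\to\max\{hL_F,\ h\theta/4\}.
\]
At the origin $p_i=\hat p=\frac12$, so \eqref{eq:theta} gives $T_\delta(0,0)=(B+O(\delta),v^\circ)$.

Now use the step size $\eta_\delta=\gamma/\lambda_\delta\to h$. The GD map becomes $\mathrm{id}+(\eta_\delta/h)(T_\delta-\mathrm{id})$. It still tends to $T_0$, and it still sends the origin to a point tending to $(B,v^\circ)$. By Lemma~\ref{lem:persist}, for small $\delta$ the orbit of the origin converges to a stable $k$-cycle. Fix such a $\delta$ and pass to rational weights.
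\end{proof}

\subsection{Cycle construction in low dimensions}\label{app:low}

Given vectors $z_i$ spanning $\R^m$ and weights $\mu_i>0$, call example $i$ \emph{active} at $v$ if $z_i^\top v<-1$, and let
\[
R(v)=v+\sum_{i\text{ active at }v}\mu_iz_i.
\]
A \emph{ReLU cycle} is a $k$-cycle of $R$, with $k\ge2$, that avoids the hyperplanes $z_i^\top v=-1$ and on which every example is active at least once. Its \emph{cost} is $\|\sum_i\mu_iz_iz_i^\top\|$.

\begin{proof}[Proof of Theorem~\ref{thm:low}]
First let $d\in\{2,3\}$. Lemma~\ref{lem:relu} gives a ReLU cycle in $\R^{d-1}$ of cost at most $4c_d+\eps$. Apply Lemma~\ref{lem:smooth} with $a=\ln\frac1\gamma+2\ln\ln\frac1\gamma$. For small $\gamma$, the resulting offset problem has a stable cycle at step size $a$, and
\[
a\lambda_F=O(ae^{-a})=o(\gamma),\qquad aL_F\le\big(c_d+\tfrac\eps4+o(1)\big)\ln\tfrac1\gamma.
\]
In Lemma~\ref{lem:lift} we have $B\sim\ln\frac1\gamma$. That lemma therefore gives a dataset in $\R^d$ with $\gamma L/\lambda=\eta L\le(c_d+\eps)\ln\frac1\gamma$, as required.

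For $d>3$, add the examples $\pm e_j$ for $4\le j\le d$, with equal and sufficiently small rational weights. This changes neither $L$ nor $\lambda$ of the weighted problem, and the new coordinates stay at the stable fixed point $0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:circle}]
By Lemma~\ref{lem:relu}(i) and Lemma~\ref{lem:smooth}, for large $a$ there is an offset problem
\[
F(v)=\mu_+\ell(-a-v)+\mu_-\ell(-a+v)
\]
with a stable $k$-cycle at step size $a$ and with $a\lambda_F<\gamma$. Fix such an $a$. Give the unit vectors $(\delta,\pm\sqrt{1-\delta^2})$ the weights $\mu_\pm$. Give $e_1$ the weight $\frac\gamma ae^{a/\delta}$ and $-e_1$ the weight $\frac\gamma a$.

Write $w=(a/\delta+s,\,v)$, and let $T_\delta$ be the GD map with step size $a$ in these coordinates. The first two examples have margins $a+\delta s\pm\sqrt{1-\delta^2}\,v$. The last two together move $s$ by $\gamma(e^{-s}-1)\sigma(a/\delta+s)$. So as $\delta\to0$, the map $T_\delta$ tends in $C^1$ on compact sets to
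\[
T_0(s,v)=\big(s+\gamma(e^{-s}-1),\ v-aF'(v)\big).
\]
Since $|1-\gamma|<1$, the map $T_0$ has a stable $k$-cycle on the line $s=0$, and a stable fixed point $(0,v^*)$. By Lemma~\ref{lem:persist}, the weighted objective has a minimizer tending to $(0,v^*)$. At this minimizer, $a$ times the Hessian equals $I-DT_\delta$, which tends to $\diag(\gamma,a\lambda_F)$. Hence $\gamma/\lambda_\delta\to a$.

It follows that the GD map with step size $\gamma/\lambda_\delta$ also tends to $T_0$. For small $\delta$ it has a stable $k$-cycle by Lemma~\ref{lem:persist}. Passing to rational weights and normalizing their sum leaves the four unit vectors unchanged.
\end{proof}

\begin{lem}[ReLU cycles]\label{lem:relu}
Let $\eps>0$.
\begin{enumerate}
\item[(i)] For every $k\ge2$, there is a ReLU cycle in $\R$ with $z_\pm=\pm1$, period $k$, and cost at most $2k+\eps$.
\item[(ii)] There is a ReLU cycle in $\R^2$ of cost at most $2+\eps$.
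\end{enumerate}
\end{lem}

\begin{proof}
(i) Put $\beta=2+\eps/k$, $\mu_+=(k-1)\beta$ and $\mu_-=\beta$. The orbit of $-\beta/2$ jumps up by $(k-1)\beta$ and returns in $k-1$ steps of length $\beta$. All its points have absolute value at least $\beta/2>1$. The cost is $k\beta$.

(ii) Fix an integer $N\ge2$. For $0\le j\le N$ put $\theta_j=j\pi/(2N)$ and
\[
f_j=(-\sin\theta_j,\cos\theta_j),\qquad Q_j=\cos^j\!\Big(\frac\pi{2N}\Big)(\cos\theta_j,\sin\theta_j).
\]
For $j\ge1$ we have $f_j^\top Q_{j-1}<0$, and $Q_j$ is the orthogonal projection of $Q_{j-1}$ onto $f_j^\perp$. This is the familiar way to turn a vector by many small projections while losing little length.

For small $\rho>0$ and $1\le j\le N$, let $z_j=f_j/\rho$ and $\mu_j=\rho^{j+2}$. Example $j$ is active when $f_j^\top v<-\rho$, and it then moves $v$ by $\rho^{j+1}f_j$. Together these examples contribute at most $\sum_j\rho^j=O(\rho)$ to the cost. Here and below, implied constants may depend on $N$.

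Start from a point $Q$ within $\rho$ of $Q_0$. Every iterate is $Q$ plus an integer combination of the $\mu_jz_j$. By choosing $Q$ outside countably many lines, we ensure that no iterate lies on a line $z_j^\top v=-1$. Since $f_i^\top f_j>0$ for $1\le i,j\le N$, no step decreases any $f_j^\top v$. So each example is active for finitely many steps, and stays inactive once it is inactive.

We claim that the first iterate at which examples $1,\dots,j$ are all inactive is $Q_j+O(\rho)$. This holds for $j=0$. Assume it for $j-1$. Example $j$ is active at that iterate if $\rho$ is small, and while it remains active each step equals $\rho^{j+1}(f_j+O(\rho))$. The total displacement in this stage is therefore $s(f_j+O(\rho))$ for some $s>0$. The stage ends with $f_j^\top v=O(\rho)$, so $s=-f_j^\top Q_{j-1}+O(\rho)$. This proves the claim.

The orbit thus stops at a point $P=Q_N+O(\rho)$. Taking $N$ large and then $\rho$ small makes $Q$ and $P$ arbitrarily close to $(1,0)$ and $(0,1)$. Then $u=(Q-P)/\|Q-P\|$ is close to $(1,-1)/\sqrt2$. Since $\sin\theta_j+\cos\theta_j\ge1$, we get $u^\top f_j<0$ for all $j$, so $u^\top v$ strictly decreases along the orbit from $Q$ to $P$. Choose $D>0$ slightly smaller than $-u^\top P$, so that $u^\top v>-D$ at every iterate before $P$.

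Finally, add the example $z_0=u/D$ with weight $\mu_0=D\|Q-P\|$. Along the orbit it is active only at $P$, and it sends $P$ to $Q$. This closes a ReLU cycle. The new example contributes at most $\|Q-P\|/D$ to the cost, which is arbitrarily close to $\sqrt2/(1/\sqrt2)=2$.
\end{proof}

\begin{lem}[Smoothing a ReLU cycle]\label{lem:smooth}
Suppose that $(z_i,\mu_i)$ has a ReLU cycle of period $k$. For all large $a$ there are weights $\mu_i(a)$, tending to $\mu_i$ as $a\to\infty$, such that \eqref{eq:offset} with these weights has a minimizer, satisfies $\lambda_F=O(e^{-a})$, and has a stable $k$-cycle under GD with step size $a$.
\end{lem}

\begin{proof}
In the variable $y=v/a$, GD with weights $\mu'$ and step size $a$ is
\[
R_{a,\mu'}(y)=y+\sum_i\mu_i'z_i\,\sigma\big(-a(1+z_i^\top y)\big).
\]
Let $y_0$ lie on the ReLU cycle, and let $k_i\ge1$ be the number of cycle points at which example $i$ is active. Then $\sum_ik_i\mu_iz_i=0$. Since the cycle avoids the hyperplanes, as $a\to\infty$ we have
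\[
\Phi_a(\mu'):=R_{a,\mu'}^k(y_0)-y_0\ \longrightarrow\ \sum_ik_i(\mu_i'-\mu_i)z_i
\]
uniformly for $\mu'$ near $\mu$. The limit is a surjective linear function of $\mu'-\mu$. Let $W$ be a linear right inverse. Then $x\mapsto x-\Phi_a(\mu+Wx)$ tends to zero uniformly on a small closed ball about $0$. By Brouwer's theorem it has a fixed point $x_a$ for large $a$, and $x_a\to0$. Put $\mu(a)=\mu+Wx_a$. Then $\Phi_a(\mu(a))=0$, so the orbit of $y_0$ is a cycle. It tends to the ReLU cycle, so its period is $k$.

At each point $y$ of this cycle the Jacobian is
\[
I-a\sum_i\mu_i(a)\,\sigma'\big(a(1+z_i^\top y)\big)z_iz_i^\top.
\]
The subtracted matrix is positive definite and tends to zero. So each Jacobian has norm less than one for large $a$, and the cycle is stable.

The $z_i$ span $\R^m$, and a combination of them with positive coefficients vanishes. Hence every $v\ne0$ has $z_i^\top v<0$ for some $i$, so $F$ is coercive and has a minimizer. Finally, $\ell''\le\sigma\le\ell$ gives
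\[
\lambda_F\le\max_i\|z_i\|^2F(v^*)\le\max_i\|z_i\|^2F(0)=O(e^{-a}).\qedhere
\]
\end{proof}

\section{Miscellaneous results}

The following standard fact underlies all of our perturbation arguments.

\begin{lem}[Persistence of stable cycles]\label{lem:persist}
Let $\Omega\subset\R^d$ be open, and let $T_\delta,T_0:\Omega\to\R^d$ be $C^1$ maps with $T_\delta\to T_0$ in $C^1$ on compact subsets as $\delta\to0$. Suppose that $x$ lies on a stable $k$-cycle of $T_0$, where $k\ge1$. Then there is a neighbourhood $\mathcal U$ of $x$ such that, for all small $\delta$, the map $T_\delta$ has a stable $k$-cycle through a point $x_\delta\to x$ that attracts every orbit starting in $\mathcal U$. If the $T_0$-orbit of a given point converges to the original cycle, then for small $\delta$ its $T_\delta$-orbit converges to the new one.
\end{lem}

\begin{proof}
Choose a norm in which $\|DT_0^k(x)\|<c<1$. On a sufficiently small closed ball $\mathcal U$ about $x$, we have $\|DT_\delta^k\|\le c$ for all small $\delta$. Since $T_\delta^k(x)\to x$, the map $T_\delta^k$ sends $\mathcal U$ into itself. By the contraction principle it has a fixed point $x_\delta$ attracting all of $\mathcal U$, and $\|x_\delta-x\|\le\|T_\delta^k(x)-x\|/(1-c)\to0$. The first $k$ points of its orbit tend to $k$ distinct points, so its minimal period is $k$.

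For the last claim, the $T_0$-orbit enters the interior of $\mathcal U$ after finitely many steps. For small $\delta$, so does the $T_\delta$-orbit.
\end{proof}

\end{document}
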